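\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\IHS}{\mathrm{IHS}}
\newcommand{\kopt}{k_{\mathrm{opt}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\AsE}{\mathbb{AE}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Darrow}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\Parrow}{\overset{\mathbb{P}}{\longrightarrow}}

\begin{document}

\title{Sharp Limits for Threshold Selection\\ from the Exceedances Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse Hill statistic (IHS) was proposed to find a threshold above which the exponential approximation of the log-spacings can be trusted. We show that minimizing the unsmoothed IHS makes the Hill estimator inconsistent for every Pareto-type distribution. We then determine how well the same aim can be met by minimizing any criterion computed from the threshold and its exceedances.

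Consider smooth Hall-type tails with known second order parameter $\rho<0$. Require that the ratio of squared bias to variance at the selected threshold has asymptotic mean at most $b$. The smallest possible worst-case mean logarithmic shortfall from the optimal sample fraction is then $1/(\rho^2b)$, up to an explicit additive constant. If the bias is known to be positive, it is asymptotic to $1/(2\rho^2b\log(1/b))$ as $b\to0$. No such criterion estimates the optimal sample fraction consistently over the whole model. We also quantify the gain from using observations below the threshold.
\end{abstract}

\paragraph{AMS 2010 Subject Classification:} Primary 62G32; secondary 62G20, 62C20

\paragraph{Keywords:} Hill estimator, peak-over-threshold approach, undersmoothing, lower bound, last passage time

\section{Introduction}

Inference on large losses, floods or earthquakes rests on the observations above a high threshold. When many samples have to be analysed, this threshold must be chosen automatically. Often one wants it so high that the error of the limiting model is small compared with the sampling error. This paper asks how much data such a choice has to cost.

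Let $X_1,\dots,X_n$ be positive i.i.d.\ random variables with distribution function $F$ and order statistics $X_{(1,n)}\le\dots\le X_{(n,n)}$. We call $F$ Pareto-type if $U(t):=F^{\leftarrow}(1-1/t)$ is regularly varying with index $\gamma>0$. The estimator of \citet{Hill} is
\[
\hat\gamma_k:=\frac{S_k}{k},\qquad S_k:=\sum_{i=1}^kZ_i,\qquad Z_i:=i\log\frac{X_{(n-i+1,n)}}{X_{(n-i,n)}}.
\]
Choosing the threshold means choosing the sample fraction $k$. We write $\kopt$ for the minimizer of the asymptotic mean square error (AMSE).

A recent review of selection methods is \citet{BD}. Many of them compute a score from each candidate threshold and its exceedances, and return the candidate with the best score. We call these \emph{exceedance rules}. Examples are the minimum distance method of \citet{CSN}, the stability criterion of \citet{RT}, the Lepski-type rule of \citet{LST}, and the estimated AMSE of \citet{GBW} with a fixed second order parameter. Taking the lowest threshold accepted by a goodness-of-fit test is another. The consistent estimators of $\kopt$ by \citet{DK} and \citet{Dan} are not of this form.

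\citet{SKK} introduced an exceedance rule with a deliberately cautious aim. Their inverse Hill statistic (IHS) is meant to stop short of $\kopt$, in a region where the exponential approximation is safe. They compare it to a test with a large significance level, and give one version for each sign of the bias. Their theory describes the minimizer of the asymptotic expectation of IHS. It leaves open how the random minimizer behaves, and whether another criterion would serve the aim better.

The known lower bounds do not answer this. Those of \citet{HW} and \citet{Drees}, and the adaptation bounds of \citet{CK} and \citet{BT}, concern the error in estimating $\gamma$ under distributions that change with $n$. \citet{Zhou} bounds the length of confidence sets that allow for a bias. The closest work we know is \citet{DJRW}. They derive the limit behaviour of the minimum distance method for exact Pareto tails, and note in their Remark~3.2 that it does not find $\kopt$ under a second order condition. Our lower bounds hold for all exceedance rules at once, use only fixed distributions, and are sharp.

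Section~\ref{S:IHS} shows that the unsmoothed IHS leads to an inconsistent estimator. Section~\ref{S:rules} contains the main result, Theorem~\ref{T:main}. For smooth Hall-type tails with known second order parameter, it gives the best possible trade-off between the bias at the selected threshold and the amount of data discarded. We also show there that no exceedance rule is consistent for $\kopt$ throughout this model. This answers negatively the consistency question for the rule of \citet{GBW}, which \citet{SKK} record as unsettled. Finally we treat criteria that look below the threshold. All proofs are in Appendix~\ref{S:proofs}.

\section{IHS -- The limit of the selected sample fraction}\label{S:IHS}

For positive and negative bias, respectively, \citet{SKK} minimize
\[
\IHS(k):=\frac{4-k}{2k\hat\gamma_k}\qquad\text{and}\qquad \IHS^-(k):=\frac{4+k}{2k\hat\gamma_k}
\]
over $1<k<n$. Denote the minimizers by $\hat k_{\IHS}$ and $\hat k_{\IHS^-}$. For a positive bias of order $(n/k)^\rho$, they show that the asymptotic expectation of IHS is minimized at a sequence $k_{\IHS}$ of order $n^{-\rho/(1-\rho)}$. This sequence tends to infinity and is $o(\kopt)$, as intended.

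However, the constant $4$ penalizes small $k$ only at order $1/k$, while $\hat\gamma_k$ fluctuates at order $k^{-1/2}$. The random minimizer therefore behaves differently. Let $E_1,E_2,\dots$ be i.i.d.\ standard exponential and $\Gamma_k:=E_1+\dots+E_k$.

\begin{thm}\label{T:IHS}
Let $F$ be any Pareto-type distribution.
\begin{enumerate}
\item[(i)] For $0<x<1$,
\[
\liminf_{n\to\infty}\PP\big(\hat\gamma_{\hat k_{\IHS}}\le x\gamma\big)\ge1-(1-x)\Big(e^{4x}-3xe^{3x}+2x^2e^{2x}-\frac{x^3}{6}e^x\Big)>0.
\]
Neither $\hat\gamma_{\hat k_{\IHS}}$ nor $\hat\gamma_{\hat k_{\IHS^-}}$ is consistent.
\item[(ii)] The sequence $\Gamma_k/(k-4)$, $k\ge5$, almost surely has a unique minimizer $J<\infty$. If $U(t)/t^\gamma$ is non-decreasing on $(1,\infty)$, then
\[
\big(\hat k_{\IHS},\,\hat\gamma_{\hat k_{\IHS}}\big)\Darrow\big(J,\,\gamma\Gamma_J/J\big).
\]
\end{enumerate}
\end{thm}

At $x=0.9$ the bound in (i) exceeds $0.4$. Thus in large samples $\gamma$ is underestimated by at least ten per cent with probability above $0.4$. The condition in (ii) holds for the Fr\'echet, Burr and Loggamma distributions studied by \citet{SKK}. For these the selected number of exceedances is bounded in probability. Their simulations use a version of IHS smoothed over the whole range of $k$, which is not an exceedance rule and is not covered by our results.

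\section{Exceedance rules -- The price of a small bias}\label{S:rules}

One may hope to repair IHS by another penalty or another measure of fit. To cover all such attempts, we define an \emph{exceedance rule} $\hat k$ as the smallest minimizer over $1\le k<n$ of
\begin{equation}\label{E:rule}
C_{n,k}\big(X_{(n-k,n)},\dots,X_{(n,n)};\omega\big).
\end{equation}
The $C_{n,k}$ are arbitrary measurable functions with values in $\mathbb R\cup\{\infty\}$. The variable $\omega$ is uniform on $(0,1)$ and independent of the sample, so resampling is allowed. No invariance is assumed.

For $\rho<0$, let $\F_\rho$ be the class of distributions for which $U$ is eventually continuously differentiable and
\begin{equation}\label{E:Hall}
\frac{tU'(t)}{U(t)}=\gamma+A(t),\qquad A(t)\sim ct^\rho\quad\text{as }t\to\infty,
\end{equation}
with some $\gamma>0$ and $c\ne0$. Let $\F_\rho^+$ be the subclass with $c>0$. The Hill estimator has asymptotic variance $\gamma^2/k$ and bias $c(n/k)^\rho/(1-\rho)$, see Theorem~3.2.5 in \citet{dHF}. The ratio of squared bias to variance is
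\begin{equation}\label{E:beta}
\beta^2(k):=\frac{c^2k(n/k)^{2\rho}}{\gamma^2(1-\rho)^2}=\frac1{-2\rho}\Big(\frac k{\kopt}\Big)^{1-2\rho},
\end{equation}
where $\kopt$ is not rounded. We judge a rule by
\[
B(\hat k,F):=\AsE\big[\beta^2(\hat k)\big]\qquad\text{and}\qquad W(\hat k,F):=\AsE\big[\log^+(\kopt/\hat k)\big].
\]
Here $\AsE[Y_n]:=\lim_{m\to\infty}\limsup_{n\to\infty}\E[Y_n\wedge m]$ for $Y_n\ge0$, with $F$ fixed. This is the mean of the limit distribution when there is one. It is at most $\limsup_n\E[Y_n]$, so our lower bounds also hold for ordinary expectations.

The first quantity measures the failure of the exponential approximation at the selected threshold. It does not include the effect of the selection on the distribution of $\hat\gamma_{\hat k}$. The second measures the data given up. The least price of a bias level $b>0$ is
\[
W_\rho(b):=\inf\Big\{\sup_{F\in\F_\rho}W(\hat k,F):\ \sup_{F\in\F_\rho}B(\hat k,F)\le b\Big\}.
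\]
The infimum is over all exceedance rules, which may depend on $\rho$ and $b$. Define $W_\rho^+(b)$ in the same way with $\F_\rho^+$.

\begin{thm}\label{T:main}
Let $\rho<0$.
\begin{enumerate}
\item[(i)] For every $b>0$,
\[
\frac1{\rho^2b}-\frac{\log(12-6/\rho)}{1-2\rho}\ \le\ W_\rho(b)\ \le\ \frac1{\rho^2b}+\frac{0.8}{1-2\rho}.
\]
\item[(ii)] As $b\to0$,
\[
W_\rho^+(b)\sim\frac1{2\rho^2\,b\log(1/b)}.
\]
\end{enumerate}
\end{thm}

By (\ref{E:beta}), an oracle reaches level $b$ by dividing $\kopt$ by a power of $1/b$. An exceedance rule needs a factor of order $\exp\{1/(\rho^2b)\}$. For example, let $\rho=-1$ and ask for a squared bias of one tenth of the variance. The oracle divides $\kopt$ by $5^{1/3}\approx1.7$. But $W_{-1}(0.1)>9$, which corresponds to a factor above $8000$ in geometric mean. Knowing the sign of the bias, as IHS presupposes, divides the exponent by $2\log(1/b)$ asymptotically.

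The reason for the bound is as follows. Call $k$ a \emph{record} if the criterion at $k$ is strictly smaller than at all $j<k$, so that $\hat k$ is the last record. Whether $k$ is a record is decided from the largest $k+1$ observations. Unless $k$ is well above $\kopt$, these cannot reliably be told from a Pareto sample. So records can be rare near $\kopt$ only if they are also rare far below it, and then the last one typically lies far back.

\subsection{Rules that attain the bounds}\label{S:attain}

Put $r:=-\rho$, $a_i:=(i/n)^r$ and $\nu_i:=ra_i/(1+r)$. Define
\begin{equation}\label{E:score}
\varepsilon_i:=(i-1)\log\frac{S_i}{S_{i-1}},\quad
M_k:=\sum_{i=2}^k\nu_i(\varepsilon_i-1),\quad
\sigma_k^2:=\frac{r^2ka_k^2}{(1+r)^2(1+2r)},
\end{equation}
with $\varepsilon_i:=1$ if $S_{i-1}=0$. The ratio $M_k/\sigma_k$ is a score statistic for exponentiality. Let $t_k:=\log\sigma_k$ and $R:=r^2b/(1+2r)$.

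Both rules use the random grid $s_j:=(j+\omega)g$, $j\in\mathbb Z$. For each $j$, mark the first $k\in[3,n/\log n]$, if any, with $t_k\ge s_j$ that satisfies the following condition.
\begin{description}
\item[Unknown sign:] $M_{k-1}M_k\le0$. Here $g:=1/R$.
\item[Positive sign:] $M_k\le-z\sigma_k$. Here $z:=\sqrt{2\log(1/R)}-2$ and $g:=1/(z^2R)$, for $R<e^{-2}$.
\end{description}
Select the largest marked $k$, or $k=1$ if there is none. This is an exceedance rule with criterion $-k$ at marked $k$ and $0$ elsewhere. These rules serve to show that Theorem~\ref{T:main} is sharp, and are not meant for practical use.

\subsection{The targets $\kopt$ and $k_{\IHS}$}

Neither of the two deterministic targets can be reached, even if the sign is known. For $k_{\IHS}$ and unknown $\rho$, not even the power of $n$ can be matched.

\begin{thm}\label{T:targets}
Let $\rho<0$.
\begin{enumerate}
\item[(i)] No exceedance rule satisfies $\hat k/\kopt\Parrow1$ for all $F\in\F_\rho^+$.
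\item[(ii)] If $2\rho<\rho'<\rho$, no exceedance rule satisfies $\log\hat k/\log k_{\IHS}\Parrow1$ for all $F\in\F_\rho^+\cup\F_{\rho'}^+$.
\end{enumerate}
\end{thm}

\subsection{Criteria that look below the threshold}

For an integer $\kappa\ge1$, allow the criterion at $k$ to use the largest $\min(\kappa k+1,n)$ observations. An average of IHS over $k/2\le j\le2k$ is an example with $\kappa=2$. Let $W_{\rho,\kappa}(b)$ be defined like $W_\rho(b)$ for this larger class of rules.

\begin{thm}\label{T:ahead}
If $0<b\le\kappa^{-(1-2\rho)}$, then
\[
-1\ \le\ W_{\rho,\kappa}(b)-\log\kappa-W_\rho\big(\kappa^{1-2\rho}b\big)\ \le\ 0.
\]
\end{thm}

In the example above, $\kappa=2$ already reduces the factor from more than $8000$ to less than $10$. Any fixed $\kappa$ leaves a price of order $1/b$. The choice $\kappa=\lfloor b^{-1/(1-2\rho)}\rfloor$ gives $\log(1/b)/(1-2\rho)+O(1)$ as $b\to0$, the price paid by the oracle.

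The upper bound is obtained by applying a lenient exceedance rule and dividing the result by $\kappa$. Caution is therefore much cheaper when it is applied after the selection than when it is built into the criterion.

\appendix
\section{Auxiliary results and proofs}\label{S:proofs}

We use several classical tools. Lemma~\ref{L:TV} is a total variation form of the exponential regression model of \citet{FH} and \citet{BDGM}. Its averaging over scale and power follows the Hunt--Stein argument. The change of measure at a stopping time is Wald's likelihood ratio identity, see \citet{Sieg}. The length-biased gap in Lemma~\ref{L:gap} is the one familiar from the inspection paradox.

By R\'enyi's representation, $V_i:=\exp(-\sum_{j=i}^nE_j/j)$, $i\le n$, are uniform order statistics. We may thus take $X_{(n-i+1,n)}=U(1/V_i)$, where $i\log(V_{i+1}/V_i)=E_i$. Let $\varepsilon_i^0$ and $M_k^0$ be given by (\ref{E:score}) with $\Gamma_i$ in place of $S_i$. The ratios $\Gamma_{i-1}/\Gamma_i$ are independent $\mathrm{Beta}(i-1,1)$ variables, so the $\varepsilon_i^0$ are i.i.d.\ standard exponential.

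For $F\in\F_\rho$ put
\[
\theta:=c/\gamma,\qquad q:=r+\tfrac12,\qquad D:=|\theta|\sigma_{\hat k},\qquad x_0:=(4+2/r)^{-1/2}<\tfrac12.
\]
Then $D^2=r^2\beta^2(\hat k)/(1+2r)$ and $D/x_0=(\hat k/\kopt)^q$. With $R=r^2b/(2q)$ as before,
\begin{equation}\label{E:units}
B(\hat k,F)\le b\iff\AsE[D^2]\le R,\qquad qW(\hat k,F)=\AsE[\log^+(x_0/D)].
\end{equation}

\begin{lem}[Drift of the score]\label{L:drift}
Let $F\in\F_\rho$ and $l_n\to\infty$. Uniformly in $l_n\le k\le n/\log n$,
\[
M_k=M_k^0+\theta\sigma_k^2(1+o_p(1)).
\]
For any sequence $k$ in this range, $\hat\gamma_k=\gamma+O_p(k^{-1/2}+a_k)$.
\end{lem}

\begin{proof}
With probability tending to one, (\ref{E:Hall}) and the mean value theorem give $Z_i=E_i(\gamma+A(1/v_i))$ for all $i\le n/\log n$, with $v_i\in[V_i,V_{i+1}]$. We have $\max_inV_i/i=O_p(1)$, and $\max_{i\ge i_n}|nV_i/i-1|=o_p(1)$ whenever $i_n\to\infty$. The strong law gives $\sum_{j\le i}j^rE_j\sim i^{1+r}/(1+r)$.

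Hence $\lambda_i:=\log(S_i/(\gamma\Gamma_i))$ is $O_p(a_i)$ uniformly in $i\le n/\log n$, which proves the second claim. Moreover $\lambda_i=\theta a_i(1+o_p(1))/(1+r)$ uniformly in $i_n\le i\le n/\log n$.

Put $u_i:=(i-1)\nu_i$, so that $u_{i+1}-u_i\sim ra_i$. Summation by parts, with $i_n=o(l_n)$, yields
\begin{align*}
M_k-M_k^0&=u_k\lambda_k-\sum_{i=1}^{k-1}(u_{i+1}-u_i)\lambda_i\\
&=\theta ka_k^2\Big(\frac r{(1+r)^2}-\frac r{(1+r)(1+2r)}+o_p(1)\Big).
\end{align*}
This equals $\theta\sigma_k^2(1+o_p(1))$.
\end{proof}

For the lower bounds we only need the Burr-type distributions
\[
U(t)=e^\alpha\max(t^r-\theta,1)^{\gamma/r},\qquad\theta\ne0.
\]
They belong to $\F_\rho$, with $c/\gamma=\theta$. Under $\PP_\theta$, first draw $(\alpha,\gamma)$ uniformly from $[1,2]^2$ and then draw the sample. By the reverse Fatou lemma, bounds on asymptotic expectations that hold for every $(\alpha,\gamma)$ also hold under $\PP_\theta$.

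Let $n^\delta\le k_0\le N=O(n^{2r/(1+2r)})$ for some $\delta>0$, so that $\sigma_N=O(1)$. Put
\[
\xi:=\big(\log X_{(n-k_0,n)}-\hat\gamma_{k_0}\log(n/k_0),\ \hat\gamma_{k_0}\big).
\]
Suppose $S_1>0$, which has probability tending to one. For $k\ge k_0$, the vector $(\xi,\varepsilon_2,\dots,\varepsilon_k)$ then determines $S_1,\dots,S_k$ and $X_{(n-k_0,n)}$, hence the largest $k+1$ observations. So we may regard the event that $k$ is a record as an element of $\mathcal G_k:=\sigma(\omega,\xi,\varepsilon_2,\dots,\varepsilon_k)$.

Under $Q_\theta$, let $\omega,\xi,\varepsilon_2,\dots,\varepsilon_N$ be independent, with $\omega$ uniform on $(0,1)$, $\xi$ uniform on $[1,2]^2$, and $\varepsilon_i$ exponential with rate $1-\theta\nu_i$. Since $\nu_N\to0$ and $\sum_{i=2}^k\nu_i^2=\sigma_k^2+o(1)$,
\begin{equation}\label{E:LR}
\frac{dQ_\theta}{dQ_0}\Big|_{\mathcal G_k}=\prod_{i=2}^k(1-\theta\nu_i)e^{\theta\nu_i\varepsilon_i}
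=\exp\Big(\theta M_k-\frac{\theta^2\sigma_k^2}2+o(1)\Big).
\end{equation}
The error is deterministic, and uniform in $k\le N$ and bounded $\theta$.

\begin{lem}\label{L:TV}
For fixed $\theta\ne0$, the total variation distance between $Q_\theta$ and the $\PP_\theta$-law of $(\omega,\xi,\varepsilon_2,\dots,\varepsilon_N)$ tends to zero.
\end{lem}

\begin{proof}
Write $X_i=e^\alpha\tilde X_i^\gamma$, where the $\tilde X_i$ have parameters $(0,1)$. The $\varepsilon_i$ depend only on the $\tilde X_i$, and $\xi=(\alpha+\gamma\tilde\xi_1,\gamma\tilde\xi_2)$. Lemma~\ref{L:drift} and $\tilde U(t)\sim t$ give $\tilde\xi\Parrow(0,1)$. Given the $\tilde X_i$, the vector $\xi$ is therefore uniform on a parallelogram that approaches $[1,2]^2$. It remains to treat the $\varepsilon_i$ when $(\alpha,\gamma)=(0,1)$.

Condition on $V_{N+1}$, and restrict to $V_{N+1}\le2N/n$, which has probability tending to one. Given $V_{i+1},\dots,V_{N+1}$, the hazard rate of $Z_i$ at $y$ is
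\[
\mu(y)=1-\theta\big\{1-F\big(X_{(n-i,n)}e^{y/i}\big)\big\}^r.
\]
For $y\le Z_i$ the term in braces lies in $[V_i,V_{i+1}]$. The Kullback--Leibler divergence of this law from the exponential law with rate $\mu_0:=1-\theta a_i$ is
\[
\E\int_0^{Z_i}\Big(\mu\log\frac\mu{\mu_0}-\mu+\mu_0\Big)dy\le\E\int_0^{Z_i}\frac{(\mu-\mu_0)^2}{\mu_0}\,dy.
\]
For large $n$ both rates exceed $1/2$, and $Z_i\le2E_i$. By the chain rule, the divergence for $(Z_1,\dots,Z_N)$, integrated over $V_{N+1}\le2N/n$, is at most
\[
4\theta^2\sum_{i=1}^Na_i^2\,\E\Big[E_i\max_{j\in\{i,i+1\}}\big((nV_j/i)^r-1\big)^2\Big].
\]
Each moment of $nV_i/i$ is bounded, and $nV_i/i\to1$ in probability as $i\to\infty$, uniformly in $n$. So the expectations are bounded and tend to zero as $i\to\infty$. Since $\sum_{i\le N}a_i^2=O(1)$ and $a_N\to0$, the sum tends to zero. By Pinsker's inequality we may take the $Z_i$ to be independent exponentials with rates $1-\theta a_i$.

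Let $\bar a_i:=(a_1+\dots+a_i)/i$. Dividing all rates by $1-\theta\bar a_N$ does not change the law of the $\varepsilon_i$. The density with respect to the law of $(E_1,\dots,E_N)$ then becomes
\[
\exp\big(\theta\Sigma-\theta^2\sigma_N^2/2+o_p(1)\big),\qquad\Sigma:=\sum_{i=1}^N(a_i-\bar a_N)(E_i-1),
\]
because $\operatorname{Var}\Sigma\sim\sigma_N^2$. From $\operatorname{Cov}(\log\Gamma_i,E_j)=1/i$ for $j\le i$ we get
\[
\operatorname{Cov}(\varepsilon_i^0,\Sigma)=(i-1)(\bar a_i-\bar a_{i-1})=a_i-\bar a_i\sim\nu_i.
\]
Hence $\operatorname{Var}(\Sigma-M_N^0)=o(\sigma_N^2)$, and the ratio of this density to (\ref{E:LR}) at $k=N$ tends to one in probability. The density (\ref{E:LR}) has bounded second moment, so the $L^1$ distance between the two densities tends to zero.
\end{proof}

The next lemma reduces an arbitrary rule to two random variables: the length of a gap between records, and the score at its end. Let
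\[
L(u,y):=\cosh(uy)e^{-u^2/2}\ \text{ for }\F_\rho,\qquad L(u,y):=e^{uy-u^2/2}\ \text{ for }\F_\rho^+,
\]
with $L(\infty,y):=0$.

\begin{lem}[Gap representation]\label{L:gap}
Suppose an exceedance rule satisfies $\AsE[D^2]\le R$ and $\AsE[\log^+(x_0/D)]\le w$ on $\F_\rho$, or on $\F_\rho^+$. Then there are random variables $G\in[0,\infty]$ and $Y\in\mathbb R$, and a uniform variable $\eta$ on $(0,1)$ independent of them, with the following properties. The function $H(x):=\E[L(xe^{\eta G},Y)]$ satisfies $H\le1$,
\begin{equation}\label{E:H}
\int_0^\infty2xH(x)\,dx\le R\qquad\text{and}\qquad\int_0^{x_0}(1-H(x))\frac{dx}x\le w.
\end{equation}
Moreover, for all $h,z>0$,
\begin{equation}\label{E:tail}
\PP(\eta G<h,\ Y<-z)\le\exp(-z^2e^{-2h}/2).
\end{equation}
\end{lem}

\begin{proof}
Fix $T\in\mathbb N$. Let $k_0$ and $N$ be the largest $k$ with $t_k\le0$ and $t_k\le T$, respectively. The points $t_k\in(0,T)$ for which $k$ is a record cut $[0,T)$ into intervals. For $t$ in such an interval $[t',t'')$ put $G(t):=t''-t'$ and $\Delta(t):=t''-t$. Put $Y(t):=M_k/\sigma_k$ if $t''=t_k<T$, and $Y(t):=0$ if $t''=T$.

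Draw the data from $Q_0$ and, independently, $t$ uniformly from $[0,T)$. Write $\E_{n,T}$ for the resulting expectation. Then $\eta:=\Delta/G$ is uniform and independent of $(G,Y)$.

The first record with $t_k>t$ is a stopping time for $(\mathcal G_k)$. Apply (\ref{E:LR}) at this time with $\theta=ye^{-t}$, for fixed $y\in\mathbb R$. The last interval contributes at most $h/T$, so
\begin{equation}\label{E:mgf}
\E_{n,T}\big[\exp(ye^{\Delta}Y-y^2e^{2\Delta}/2);\ \Delta<h\big]\le1+h/T+o(1).
\end{equation}

For $x>0$ define
\[
H_{n,T}(x):=\frac1T\int_0^T\PP_{xe^{-t}}(D>x)\,dt.
\]
In the case of $\F_\rho$, the symbol $\PP_\theta$ stands for $(\PP_\theta+\PP_{-\theta})/2$ in the rest of this proof. When $|\theta|=xe^{-t}$, the event $D>x$ says that there is a record with $t_k>t$. For $t<T-h$ it therefore contains $\{\Delta(t)<h\}$. The difference of the two events is contained in $\{D\ge xe^h\}$, whose probability is at most $Rx^{-2}e^{-2h}+o(1)$. Lemma~\ref{L:TV} and (\ref{E:LR}) at the same stopping time give
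\[
\PP_{xe^{-t}}(\Delta(t)<h)=\E_{Q_0}\big[L(xe^{\Delta(t)},Y(t));\ \Delta(t)<h\big]+o(1).
\]
For $t\ge T-h$ the expectation on the right is at most $2+o(1)$. Integrating over $t$, we obtain
\begin{equation}\label{E:approx}
\limsup_{n\to\infty}\Big|H_{n,T}(x)-\E_{n,T}\big[L(xe^\Delta,Y);\Delta<h\big]\Big|\le\frac R{x^2e^{2h}}+\frac{2h}T.
\end{equation}

For each $T$ choose a subsequence of $n$ along which the law of $(G,Y)$ converges on the compact space $[0,\infty]\times[-\infty,\infty]$. Then choose a subsequence of $T$ along which these limits converge. Let $(G,Y)$ now have the final limit law.

Markov's inequality and (\ref{E:mgf}) with $y=\mp ze^{-2h}$ give (\ref{E:tail}), and the same bound for $Y>z$. Thus $Y$ is finite on $\{G<\infty\}$. We set $Y=0$ on $\{G=\infty\}$. With $y=\pm2x$, (\ref{E:mgf}) bounds the second moment of the integrand in (\ref{E:approx}). Also $\PP(\eta G=h)=0$. So the expectation in (\ref{E:approx}) converges along our subsequences. Letting $h\to\infty$ shows that $H\le1$ and that, along the subsequences,
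\begin{equation}\label{E:conv}
\lim_T\limsup_n|H_{n,T}(x)-H(x)|=0\qquad\text{for every }x>0.
\end{equation}

Finally let $0<x_1<x_0<x_2$. The substitution $\theta=xe^{-t}$ and Fubini's theorem give
\begin{align*}
\int_{x_1}^{x_2}2xH_{n,T}(x)\,dx&\le\frac1T\int_{x_1e^{-T}}^{x_2}\E_\theta\big[D^2\wedge x_2^2\big]\frac{d\theta}\theta,\\
\int_{x_1}^{x_0}(1-H_{n,T}(x))\frac{dx}x&\le\frac1T\int_{x_1e^{-T}}^{x_2}\E_\theta\Big[\log^+\frac{x_0}D\wedge\log\frac{x_0}{x_1}\Big]\frac{d\theta}\theta.
\end{align*}
All integrands are bounded. The upper limits in $n$ of the right-hand sides are therefore at most $R$ and $w$, each multiplied by $1+\log(x_2/x_1)/T$. Use (\ref{E:conv}), and then let $x_1\to0$ and $x_2\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:IHS}]
Almost surely $\liminf_k(\Gamma_k-k)=-\infty$, and the ratios $\Gamma_k/(k-4)$, $k\ge5$, are distinct and tend to one. Their infimum $\Lambda$ is thus less than one and is attained at a unique $J$. The infimum over $k\ne J$ is strictly larger.

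Regular variation gives $S_k\Parrow\gamma\Gamma_k$ for each fixed $k$. Since $\IHS(k)=-(k-4)/(2S_k)$, the index $\hat k_{\IHS}$ minimizes $S_k/(k-4)$ over $5\le k<n$ whenever $S_1>0$. So for each fixed $m\ge5$ and $n>m$,
\[
\hat\gamma_{\hat k_{\IHS}}\le\min_{5\le k\le m}\frac{S_k}{k-4}\ \Parrow\ \gamma\min_{5\le k\le m}\frac{\Gamma_k}{k-4}.
\]
The lower limit in (i) is therefore at least $\PP(\Lambda<x)\ge\PP(\Gamma_5<x)>0$.

The event $\Lambda\ge x$ says that $4+\Gamma_k/x-k\ge0$ for all $k$. This is survival of a risk process with initial capital $4$, premium rate one, and unit claims at Poisson rate $x<1$. For initial capital $u$, Erlang's formula \citep[see][]{AA} gives the survival probability
\[
(1-x)\sum_{j=0}^{\lfloor u\rfloor}\frac{\{x(j-u)\}^j}{j!}e^{x(u-j)}.
\]
Setting $u=4$ proves the bound. In the same way $\hat\gamma_{\hat k_{\IHS^-}}\ge\max_{2\le k\le m}S_k/(k+4)$. Since $\sup_{k\ge2}\Gamma_k/(k+4)>1$ almost surely, this estimator is inconsistent too.

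Under the condition in (ii) we have $Z_i\ge\gamma E_i$, hence $S_k\ge\gamma\Gamma_k$, for all $k<n$. Also $S_J\Parrow\gamma\Gamma_J$. The strict separation of the minimum now gives $\PP(\hat k_{\IHS}=J)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}, lower bounds]
Take a rule with $\sup_FB(\hat k,F)\le b$, and put $w:=q\sup_FW(\hat k,F)$. By (\ref{E:units}), Lemma~\ref{L:gap} applies. Let $f(g):=(1-e^{-2g})/g=2\E[e^{-2\eta g}]$, with $f(0)=2$ and $f(\infty)=0$. Then
\begin{equation}\label{E:f}
\frac1{g+1/2}\le f(g)\le\min\Big(2,\frac1g\Big).
\end{equation}
Define
\[
\chi(y):=\int_0^\infty uL(u,y)\,du,\qquad\psi(y):=\int_0^\infty\big(L(u,y)-e^{-u^2/2}\big)^+\frac{du}u.
\]
After the substitution $u=xe^{\eta G}$, the first inequality in (\ref{E:H}) reads
\begin{equation}\label{E:budget}
\E[f(G)\chi(Y)]\le R.
\end{equation}
Expand $L$ in powers of $y$ and use $\int_0^\infty u^{j+1}e^{-u^2/2}du=j\int_0^\infty u^{j-1}e^{-u^2/2}du$ for $j\ge1$. For $\F_\rho$ only even powers occur, and we get $1+2\psi\le\chi$. For $\F_\rho^+$ we get $\psi\le\chi$, noting that $\psi(y)=0$ for $y\le0$.

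Fix $m>0$ and put $\ell:=\log(1/x_0)$. Restrict the second integral in (\ref{E:H}) to $x\ge x_0e^{-2m}$, and substitute $u=xe^{\eta G}$. For $G<\infty$ the variable $u$ runs through $I:=[e^{\eta G-\ell-2m},e^{\eta G-\ell}]$. Since $\int_1^\infty e^{-u^2/2}du/u=0.2798\ldots$,
\[
\int_I\big(1-e^{-u^2/2}\big)\frac{du}u\ge\min(2m,\eta G)-\ell-0.28.
\]
Given $(G,Y)$, a fixed $u$ lies in $I$ with probability at most $\min(1,2m/G)$. By (\ref{E:f}) this is at most $(2m+\frac12)f(G)$. For $G=\infty$ the restricted integral of $1-L$ equals $2m$. Therefore
\[
w\ge\E[\min(2m,\eta G)]-\ell-0.28-\big(2m+\tfrac12\big)\E[f(G)\psi(Y)].
\]
For every $g\in[0,\infty]$,
\[
\E[\min(2m,\eta g)]+\frac{m^2}2f(g)\ge m-\frac14.
\]
Indeed, for $g\ge2m$ the first term is at least $m$. For $g\le2m$ the sum is at least $g/2+m^2/(2g+1)\ge m-1/4$. Altogether,
\begin{equation}\label{E:key}
w\ge m-\ell-0.53-\frac{m^2}2\E[f(G)]-\big(2m+\tfrac12\big)\E[f(G)\psi(Y)].
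\end{equation}

(i) Take $m=1/R$. If $m\ge2.4$, then $2m+\frac12\le m^2$. By (\ref{E:budget}) the last two terms subtracted in (\ref{E:key}) then sum to at most $m^2R/2=m/2$. Thus
\[
w\ge\frac1{2R}-\ell-0.53.
\]
This also holds if $m<2.4$, because $\ell>\log2$ makes the right-hand side negative. Divide by $q$, and use $2qR=\rho^2b$ and $2\ell+1.06\le\log(12+6/r)$.

(ii) Fix $0<h\le1/2$. By (\ref{E:f}), $\PP(\eta G<h\mid G,Y)\ge hf(G)$. The function $\chi$ is now increasing, and $z^2\chi(-z)\to1$ as $z\to\infty$. Splitting at $Y=-z$ and using (\ref{E:tail}) and (\ref{E:budget}) gives
\[
\E[f(G)]\le\frac R{\chi(-z)}+\frac1h\exp(-z^2e^{-2h}/2).
\]
Take $z^2=2e^{2h}\log(1/R)$ and let $1/m$ be the right-hand side. Then $1/m\sim2e^{2h}R\log(1/R)$ as $R\to0$. By (\ref{E:key}) and $\psi\le\chi$,
\[
w\ge\frac m2-\ell-0.53-\big(2m+\tfrac12\big)R\ \sim\ \frac{e^{-2h}}{4R\log(1/R)}.
\]
This bound does not depend on the rule. Divide by $q$, and let first $b\to0$ and then $h\to0$.
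\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}, upper bounds]
Consider the rules of Section~\ref{S:attain}. For the first, let $F\in\F_\rho$, $z:=0$ and $\mathcal I:=\{0\}$. For the second, let $F\in\F_\rho^+$ and $\mathcal I:=(-\infty,-z]$. With a Brownian motion $\mathbb B$ independent of $\omega$, put
\[
\mathcal Y_\theta(t):=e^{-t}\mathbb B(e^{2t})+\theta e^t,\qquad t\in\mathbb R.
\]
Then $\mathcal Y_0$ is the stationary Ornstein--Uhlenbeck process with covariance $e^{-|t|}$. The last visit $\zeta$ of $\mathcal Y_\theta$ to $\mathcal I$ is almost surely finite. Let $\tau_j$ be the first visit at or after $s_j$, and let $\tau$ be the largest finite $\tau_j$.

We first show that $t_{\hat k}\Darrow\tau$. By Lemma~\ref{L:drift} and the functional central limit theorem, $M_k/\sigma_k$, as a function of $t_k$, converges weakly to $\mathcal Y_\theta$ on each interval $[-T,T]$. The H\'ajek--R\'enyi inequality gives
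\[
\limsup_n\PP\Big(\max_{k:\,t_k\ge T-1}|M_k^0|/\sigma_k^2\ge|\theta|/2\Big)=O(e^{-2T}).
\]
By Lemma~\ref{L:drift}, the same bound holds for the probability of a mark beyond $T$. The first passage times from the grid points in $[-T,T]$ are almost surely continuous functionals of the limit path, since it crosses the level $-z$ immediately after reaching it. As $T\to\infty$, the last grid point before $\zeta$ lies in $[-T,T]$ with probability tending to one. This proves the claim, and so $D\Darrow|\theta|e^\tau$.

For the bias, put $u_j:=|\theta|e^{\tau_j}$. At $\tau_j$, the likelihood ratio of drift $\theta$ against drift zero is at most $\exp(-zu_j-u_j^2/2)$. Under drift zero, $\tau_j-s_j$ is finite and its conditional law given $\omega$ does not depend on $j$ or $\omega$. The grid has constant intensity $1/g$. Hence
\begin{align*}
\AsE[D^2]&\le\sum_j\E_\theta\big[u_j^2;\tau_j<\infty\big]\le\sum_j\E_0\big[u_j^2e^{-zu_j-u_j^2/2}\big]\\
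&=\frac1g\int_0^\infty ue^{-zu-u^2/2}\,du.
\end{align*}
The integral equals $1$ for $z=0$ and is at most $z^{-2}$ otherwise. So $\AsE[D^2]\le R$ for both rules.

The last grid point before $\zeta$ is at most $\tau$, and its distance from $\zeta$ is uniform on $(0,g)$. Thus
\begin{equation}\label{E:waste}
\AsE[\log^+(x_0/D)]\le\frac g2+\E\Big[\log^+\frac{x_0}{|\theta|e^\zeta}\Big].
\end{equation}
By scaling and symmetry we may take $\theta=1$ in the last term.

(i) By time inversion, $e^{-2\zeta}$ is distributed as the first time a Brownian motion hits $-1$. So $e^\zeta$ is distributed as the modulus of a standard normal variable. The last term in (\ref{E:waste}) is then $\int_0^{x_0}\PP(e^\zeta<x)\,dx/x\le\sqrt{2/\pi}\,x_0<0.4$. Insert $g=1/R$ and divide by $q$.

(ii) For $t\le0$, the inequality $\mathcal Y_0(t)\le-z-1$ implies $\mathcal Y_1(t)\le-z$. By reversibility and symmetry, the last term in (\ref{E:waste}) is at most the mean time that $\mathcal Y_0$ needs to enter $[z+1,\infty)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. From a starting point $y<z+1$ the mean time is $\int_y^{z+1}\Phi/\varphi$. From the stationary law it is therefore
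\[
\int_{-\infty}^{z+1}\frac{\Phi(v)^2}{\varphi(v)}\,dv=O\big(e^{(z+1)^2/2}\big)=O\big(R^{-1}e^{-\sqrt{2\log(1/R)}}\big)=o(g).
\]
So the right-hand side of (\ref{E:waste}) is asymptotic to $g/2\sim1/(4R\log(1/R))$. Divide by $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:targets}]
Suppose that such a rule exists. Let $A_n$ be the event that there is a record in $(k_0,N]$.

(i) We have $\kopt=\theta^{-1/q}k_1$, where $k_1$ is the value at $\theta=1$. Take $k_0=\lfloor2^{-1/q}k_1\rfloor$ and $N=\lfloor2k_1\rfloor$. Then $\PP_1(A_n)\to1$ and $\PP_3(A_n)\to0$. By Lemma~\ref{L:TV} the same holds for $Q_1$ and $Q_3$. But by (\ref{E:LR}), $dQ_1/dQ_3$ has bounded second moment under $Q_3$. This contradicts the Cauchy--Schwarz inequality.

(ii) Put $r':=-\rho'$. Since $r<r'<2r$, there are $u,v$ with
\[
\frac r{1+r}<u<\frac{r'}{1+r'}<v<\frac{2r}{1+2r}.
\]
Take $k_0=\lceil n^u\rceil$ and $N=\lfloor n^v\rfloor$. Then $\PP_1(A_n)$ tends to $0$ in the model with $\rho$, and to $1$ in the model with $\rho'$. In both models $\sigma_N\to0$, so Lemma~\ref{L:TV} and (\ref{E:LR}) give $\PP_1(A_n)=Q_0(A_n)+o(1)$. The measure $Q_0$ is the same in both models, which is a contradiction.
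\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:ahead}]
Put $b':=\kappa^{1+2r}b\le1$. Let $\tilde k$ be an exceedance rule with bias level $b'$ and criterion $\tilde C_{n,j}$. Then $\hat k:=\lceil\tilde k/\kappa\rceil$ is the smallest minimizer of $\min_{\kappa(k-1)<j\le\kappa k}\tilde C_{n,j}$, with the empty minimum read as $\infty$. This criterion belongs to the larger class. By (\ref{E:beta}) and $\kopt\to\infty$, we have $B(\hat k,F)\le b$ and $W(\hat k,F)\le\log\kappa+W(\tilde k,F)$. This proves the upper bound.

Conversely, let $\hat k$ belong to the larger class and have bias level $b$. After applying $\arctan$ we may assume that its criterion $C_{n,k}$ is finite. Then $\tilde k:=\min(\kappa\hat k,n-1)$ is an exceedance rule, with criterion $\min\{C_{n,k}:\min(\kappa k,n-1)=j\}$ at $j$. It has bias level $b'$. For large $n$,
\[
\log\kappa+\log^+\frac{\kopt}{\tilde k}\le\log^+\frac{\kopt}{\hat k}+\log^+\frac{\kappa\hat k}{\kopt}.
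\]
Since $\log^+y\le y^{1+2r}/(1+2r)$, the last term has asymptotic expectation at most $2rb'/(1+2r)<1$. As $\AsE$ is subadditive, $\sup_FW(\hat k,F)\ge\log\kappa+W_\rho(b')-1$.
\end{proof}

\end{document}
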